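# A Direct Proof of the Geometric Characterization of Possibly Controllable States for Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Petersen's characterization of the differentially possibly controllable states of a linear time invariant system subject to one averaged integral quadratic constraint. The proof works directly from the definition, using one explicit dissipation inequality and superposition. It needs no S-procedure, Riccati equation or dual system. Short proofs of the companion results on robust unobservability are also given under their original boundedness assumption, so that the resulting Kalman decomposition rests only on textbook linear systems theory.

## 1 Introduction

The Kalman decomposition separates a linear system into four parts according to its controllable and unobservable subspaces; e.g., see [1,2]. Its main use is to identify states which can be discarded from a model, and the same question arises when the model is uncertain; e.g., see [3].

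For uncertainty described by the averaged integral quadratic constraints (IQCs) of [4], Petersen introduced robust unobservability in [5] and possible controllability in [6]. For a single constraint, the robustly unobservable states were identified in [7] and the differentially possibly controllable states in [8]. The main result of [8] (Theorems 5 and 6 there) is a dichotomy governed by the transfer function from the control input to the uncertainty output. If this transfer function vanishes, the states in question are those controllable by the control input alone. Otherwise, they are those controllable by the control and uncertainty inputs together.

The proof in [8], which is the only one known to us, starts from an S-procedure formula taken from [6]. In the vanishing case it then uses three Riccati differential equations, a dual linear quadratic problem, a matrix inversion lemma, and a subsequence argument in two parameters.

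This paper proves the same result, under the same hypotheses, without those steps. In the vanishing case, let $P$ be the orthogonal projection which annihilates the nominal controllable subspace. We differentiate $(1+kt)\|Px(t)\|^2$ once, for an explicit constant $k$. This shows that on a short time interval the uncertainty cannot drive a non-zero $Px$ to zero.

Two ideas are borrowed. Dissipation inequalities go back to Willems [9], and time-varying quadratic storage functions are a standard means of bounding reachable sets under IQCs; e.g., see [10,11]. The point here is that after projection a scalar affine weight suffices. In the non-vanishing case, the idea of amplifying an excursion of the state until the constraint holds is from [8]. We apply it by superposition, which removes the change of coordinates and the three-interval construction used there.

The paper is organized as follows. Section 2 gives the definitions, and Section 3 reproves the results of [7]. Sections 4 and 5 contain the whole proof of the main result and do not depend on Section 3. Section 6 derives the Kalman decomposition. Section 7 applies the same two arguments to possible controllability under several averaged IQCs. Section 8 gives an example and Section 9 concludes.

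## 2 Problem Formulation

As in [8], the uncertain system is

$$
\begin{aligned}
\dot x&=Ax+B_1u+B_2\xi,\\
z&=C_1x+D_1u,\\
y&=C_2x+D_2\xi,
\end{aligned}\tag{1}
$$

with state $x\in\mathbf R^n$, control input $u$, uncertainty input $\xi$, uncertainty output $z$ and measured output $y$. We write

$$
G(s)=C_2(sI-A)^{-1}B_2+D_2,\qquad H(s)=C_1(sI-A)^{-1}B_1+D_1 .
$$

Vector norms are Euclidean, matrix norms are the induced ones, and a prime denotes transposition.

*Averaged Integral Quadratic Constraint.* A *trajectory* on $[0,T]$ is a solution of (1) with $u,\xi\in\mathbf L_2[0,T]$. With each trajectory we associate the number

$$
J=\int_0^T\left(\|\xi\|^2-\|z\|^2\right)dt .
$$

Given $d>0$, a family of trajectories indexed by $i=1,\dots,q$, with $q\ge1$ arbitrary, is *admissible* if

$$
\frac1q\sum_{i=1}^qJ^i\le d. \tag{2}
$$

**Definition 1.** Let

$$
L_o(x_0,T)=\sup\ \frac1q\sum_{i=1}^q\int_0^T\|y^i\|^2dt,
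$$

where the supremum is over admissible families with $x^i(0)=x_0$ and $u^i=0$. The state $x_0$ is *robustly unobservable* if $\inf_{d>0}L_o(x_0,T)=0$. The set of these states is denoted $\mathcal U$.

**Definition 2.** Let

$$
L_c(x_0,T)=\sup_{\epsilon>0}\ \inf\ \frac1q\sum_{i=1}^q\left[\frac{\|x^i(T)\|^2}{\epsilon}+\int_0^T\|u^i\|^2dt\right],
$$

where the infimum is over admissible families with $x^i(0)=x_0$, and so is taken jointly over the inputs $u^i$ and $\xi^i$. The state $x_0$ is *possibly controllable on $[0,T]$* if $\sup_{d>0}L_c(x_0,T)<\infty$. It is *differentially possibly controllable* if this holds for all sufficiently small $T>0$. The set of the latter states is denoted $\mathcal C$.

These are the definitions of [8], except that we do not exclude $x_0=0$.

*Standard Facts.* Let $\mathcal R(A,B)$ be the range of $[B\ \ AB\ \cdots\ A^{n-1}B]$, and let $\mathcal N(C,A)=\bigcap_{j\ge0}\ker CA^j$. Both subspaces are $A$-invariant. For the system $\dot x=Ax+Bv$ with output $Cx+Dv$, and for every $T>0$, the following hold; e.g., see [1].

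- **(F1)** $\mathcal R(A,B)$ is the set of states reachable from $0$ at time $T$. It is also the set of states which can be steered to $0$ at time $T$.
- **(F2)** $x_0\in\mathcal N(C,A)$ if and only if $Ce^{At}x_0=0$ on $[0,T]$.
- **(F3)** The transfer function is identically zero if and only if $D=0$ and $C$ vanishes on $\mathcal R(A,B)$. This is also equivalent to every input having zero output on $[0,T]$ when $x(0)=0$.

## 3 Existing Results on Robust Unobservability

The two theorems of this section are due to Petersen [7]; see also [8, Theorems 1 and 2]. They are needed only in Section 6. Here $T>0$ is fixed and $u=0$.

**Assumption 1.** For each initial state $x_0$ there is a $\tau\ge0$ such that $\tau J-\int_0^T\|y\|^2dt$ is bounded below as a function of $\xi\in\mathbf L_2[0,T]$.

**Theorem 1.** *If $G(s)\equiv0$, then $\mathcal U=\mathcal N(C_2,A)$.*

*Proof.* By (F3), $y=C_2e^{At}x_0$ for every $\xi$, and $\xi=0$ is admissible. Hence $L_o(x_0,T)=\int_0^T\|C_2e^{At}x_0\|^2dt$ for every $d$, and (F2) applies. $\square$

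**Theorem 2.** *If $G(s)\not\equiv0$ and Assumption 1 holds, then $\mathcal U=\mathcal N(C_1,A)\cap\mathcal N(C_2,A)$.*

*Proof.* If $x_0$ lies in the intersection, then $y$ and $z$ are linear in $\xi$. The function in Assumption 1 is then a quadratic form which is bounded below, so it is non-negative. Averaging gives $L_o(x_0,T)\le\tau d$, and hence $x_0\in\mathcal U$.

Conversely, let $x_0\in\mathcal U$. A single trajectory from $x_0$ with $J\le0$ is admissible for every $d$, so it has $y=0$. Taking $\xi=0$ gives $x_0\in\mathcal N(C_2,A)$, and therefore $y$ is linear in $\xi$. If $x_0\notin\mathcal N(C_1,A)$, then $J<0$ at $\xi=0$, and by continuity $J<0$ for all $\xi$ near $0$ in $\mathbf L_2[0,T]$. The linear map $\xi\mapsto y$ then vanishes near $0$, and so everywhere. By (F3), this contradicts $G(s)\not\equiv0$. $\square$

## 4 Preliminary Results on Possible Controllability

We use Definition 2 only through the following two immediate consequences.

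**Observation 1.**

(i) If some trajectory from $x_0$ has $x(T)=0$ and $J\le0$, then $x_0$ is possibly controllable on $[0,T]$. Indeed, this trajectory alone is admissible for every $d$, so $L_c(x_0,T)\le\int_0^T\|u\|^2dt$.

(ii) If there are $d,\delta>0$ such that every admissible family from $x_0$ has $\frac1q\sum_i\|x^i(T)\|^2\ge\delta$, then $x_0$ is not possibly controllable on $[0,T]$. Indeed, for this $d$ we have $L_c(x_0,T)\ge\sup_{\epsilon>0}\delta/\epsilon=\infty$.

The next lemma takes the place of the Riccati equation analysis in [8].

**Lemma 1.** *Suppose that $H(s)\equiv0$. Let $P$ be the orthogonal projection onto $\mathcal R(A,B_1)^\perp$, and let*

$$
k=4\|A\|+4\|B_2\|^2+\|C_1\|^2 .
$$

*If $kT\le1$, then every trajectory on $[0,T]$ satisfies*

$$
\|Px(0)\|^2\le2\|x(T)\|^2+J. \tag{3}
$$

*Proof.* The subspace $\mathcal R(A,B_1)$ is $A$-invariant and contains the range of $B_1$, so $PA=PAP$ and $PB_1=0$. By (F3), $D_1=0$ and $C_1=C_1P$. Hence $w=Px$ satisfies

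$$
\dot w=P(Aw+B_2\xi),\qquad z=C_1w .
$$

Using $w'P=w'$, $1+kt\le2$ and $4ab\le4a^2+b^2$, we have for almost every $t\in[0,T]$

$$
\begin{aligned}
\frac{d}{dt}\left[(1+kt)\|w\|^2\right]
&=k\|w\|^2+2(1+kt)\,w'(Aw+B_2\xi)\\
&\ge\left(k-4\|A\|\right)\|w\|^2-4\|B_2\|\,\|w\|\,\|\xi\|\\
&\ge\left(k-4\|A\|-4\|B_2\|^2\right)\|w\|^2-\|\xi\|^2\\
&\ge\|z\|^2-\|\xi\|^2 .
\end{aligned}
$$

Integration gives $2\|w(T)\|^2-\|w(0)\|^2\ge-J$. Since $\|w(T)\|\le\|x(T)\|$, this proves (3). $\square$

## 5 Main Results on Possible Controllability

The two theorems below are Theorems 5 and 6 of [8]. We begin with the case in which the control input has no effect on the uncertainty output.

**Theorem 3.** *For the uncertain system (1), (2) with $H(s)\equiv0$, a state $x_0$ is differentially possibly controllable if and only if $x_0\in\mathcal R(A,B_1)$.*

*Proof.* Let $x_0\in\mathcal R(A,B_1)$ and $T>0$. By (F1), $x_0$ can be steered to $0$ at time $T$ with $\xi=0$. Then $J\le0$, and Observation 1(i) applies.

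Let $x_0\notin\mathcal R(A,B_1)$, so that $Px_0\ne0$. Take any $T>0$ with $kT\le1$, and let $d=\frac12\|Px_0\|^2$. Averaging (3) over an admissible family gives

$$
\frac1q\sum_{i=1}^q\|x^i(T)\|^2\ge\tfrac14\|Px_0\|^2,
$$

and Observation 1(ii) applies. $\square$

In the remaining case, the control input can make $z$ as large as the constraint requires.

**Theorem 4.** *For the uncertain system (1), (2) with $H(s)\not\equiv0$, a state $x_0$ is differentially possibly controllable if and only if $x_0\in\mathcal R(A,[B_1\ B_2])$.*

*Proof.* Write $\mathcal R=\mathcal R(A,[B_1\ B_2])$ and fix any $T>0$.

Let $x_0\notin\mathcal R$. Then $e^{AT}x_0\notin\mathcal R$, because $\mathcal R$ is invariant under $e^{-AT}$. Every trajectory from $x_0$ ends in the affine subspace $e^{AT}x_0+\mathcal R$, which is at a positive distance from the origin. Hence Observation 1(ii) applies.

Let $x_0\in\mathcal R$. By (F1), there is a trajectory $(x,u,\xi,z)$ from $x_0$ to $0$. By (F3), some control on $[0,T/2]$, applied from the zero state with zero uncertainty input, produces a non-zero uncertainty output. By (F1), this control can be continued so as to return the state to $0$ at time $T$. We obtain a trajectory $(\hat x,\hat u,0,\hat z)$ from $0$ to $0$ with $\hat z\neq0$ in $\mathbf L_2[0,T]$. Adding $\mu$ times this trajectory to the first gives a trajectory from $x_0$ to $0$ with

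$$
J=\int_0^T\left(\|\xi\|^2-\|z+\mu\hat z\|^2\right)dt\ \longrightarrow\ -\infty\qquad\text{as }\mu\to\infty .
$$

Hence Observation 1(i) applies for a large enough $\mu$. $\square$

*Remark.* The proofs also identify the horizons. The states possibly controllable on $[0,T]$ form exactly the stated subspace whenever $kT\le1$ in Theorem 3, and for every $T>0$ in Theorem 4.

*Remark.* Each argument in Sections 3–5 either exhibits a single trajectory or gives a bound valid for every $q$. Hence Theorems 1–4 also hold for the standard IQC, in which $q=1$. This was anticipated in [8, Section 2].

## 6 Kalman Decompositions

Suppose that Assumption 1 holds. By Theorems 1–4, $\mathcal C=\mathcal R(A,B)$ and $\mathcal U=\mathcal N(C,A)$ for the triple $(C,A,B)$ listed in the cases below. Choose subspaces $X_1,\dots,X_4$ with

$$
X_1=\mathcal C\cap\mathcal U,\quad \mathcal C=X_1\oplus X_2,\quad \mathcal U=X_1\oplus X_3,\quad \mathbf R^n=(\mathcal C+\mathcal U)\oplus X_4 .
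$$

The subspaces $\mathcal C$ and $\mathcal U$ are $A$-invariant, the range of $B$ lies in $\mathcal C$, and $C$ vanishes on $\mathcal U$. In a basis adapted to $X_1,\dots,X_4$, we therefore have

$$
A=\begin{bmatrix}*&*&*&*\\0&*&0&*\\0&0&*&*\\0&0&0&*\end{bmatrix},\qquad
B=\begin{bmatrix}*\\ *\\0\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&*&0&*\end{bmatrix}.
$$

The position of the uncertainty follows from the choice of triple and from (F3).

**Case 1.** $G(s)\equiv0$, $H(s)\equiv0$. The triple is $(C_2,A,B_1)$. The range of $B_2$ lies in $\mathcal U$, and $C_1$ vanishes on $\mathcal C$.

**Case 2.** $G(s)\not\equiv0$, $H(s)\equiv0$. The triple is $\left(\left[\begin{smallmatrix}C_1\\C_2\end{smallmatrix}\right],A,B_1\right)$. The matrix $C_1$ vanishes on $\mathcal C+\mathcal U$.

**Case 3.** $G(s)\equiv0$, $H(s)\not\equiv0$. The triple is $(C_2,A,[B_1\ B_2])$. The range of $B_2$ lies in $\mathcal C\cap\mathcal U$. (The arXiv version of [8] prints $C_1$ in this triple, but Theorem 1 gives $C_2$.)

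**Case 4.** $G(s)\not\equiv0$, $H(s)\not\equiv0$. The triple is $\left(\left[\begin{smallmatrix}C_1\\C_2\end{smallmatrix}\right],A,[B_1\ B_2]\right)$. The range of $B_2$ lies in $\mathcal C$, and $C_1$ vanishes on $\mathcal U$.

In each case, only one of the four blocks can both receive $\xi$ directly and appear in $z$. In Cases 1 to 4 it is $X_3$, $X_4$, $X_1$ and $X_2$ respectively. These are the four decompositions of [8].

## 7 Structured Uncertainty

The conclusion of [8] proposes an extension to several IQCs. For possible controllability, the arguments above provide one.

In (1), partition $\xi=(\xi_1,\dots,\xi_N)$ and $z=(z_1,\dots,z_N)$, and let $J_j=\int_0^T(\|\xi_j\|^2-\|z_j\|^2)dt$. Replace (2) by

$$
\frac1q\sum_{i=1}^qJ_j^i\le d_j,\qquad j=1,\dots,N, \tag{4}
$$

and take the supremum in Definition 2 over all $d_1,\dots,d_N>0$. Observation 1 still holds, with $J\le0$ read as $J_j\le0$ for all $j$.

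By selecting blocks one at a time for as long as possible, we can number them so that for some $p\in\{0,\dots,N\}$:

- for $j\le p$, the transfer function from $(u,\xi_1,\dots,\xi_{j-1})$ to $z_j$ is not identically zero;
- for $j>p$, the transfer function from $\tilde u=(u,\xi_1,\dots,\xi_p)$ to $z_j$ is identically zero.

Let $\tilde B$ consist of the columns of $[B_1\ B_2]$ which multiply $\tilde u$.

**Theorem 5.** *For the uncertain system (1), (4), a state $x_0$ is differentially possibly controllable if and only if $x_0\in\mathcal R(A,\tilde B)$.*

*Proof.* Let $x_0\notin\mathcal R(A,\tilde B)$. Apply Lemma 1 with $\tilde u$ as the control and the blocks $j>p$ as the uncertainty, taking $B_2$ and $C_1$ to be zero if $p=N$. For all small $T$ this gives

$$
0<\|Px_0\|^2\le2\|x(T)\|^2+\sum_{j>p}J_j .
$$

Take every $d_j$ equal to $\|Px_0\|^2/(2N)$ and average. Then Observation 1(ii) applies with $\delta=\frac14\|Px_0\|^2$.

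Let $x_0\in\mathcal R(A,\tilde B)$ and $T>0$. Steering $x_0$ to $0$ with $\tilde u$ alone gives $J_l\le0$ for all $l>p$. Now let $1\le j\le p$, and suppose that a trajectory from $x_0$ to $0$ has $J_l\le0$ for all $l>j$. As in the proof of Theorem 4, there is a trajectory from $0$ to $0$, driven only by $(u,\xi_1,\dots,\xi_{j-1})$, with $\hat z_j\ne0$. Add $\mu$ times it to the given trajectory. For $l\ge j$ the input $\xi_l$ is unchanged, so $J_l$ is unchanged if $\hat z_l=0$ and tends to $-\infty$ as $\mu\to\infty$ otherwise. A large $\mu$ thus gives $J_l\le0$ for all $l\ge j$. After the steps $j=p,\dots,1$, Observation 1(i) applies. $\square$

## 8 Illustrative Example

This example shows that the restriction to short horizons in Theorem 3 cannot be removed. Consider the scalar system

$$
\dot x=\xi,\qquad z=y=x,
$$

for which $B_1=0$, $H(s)\equiv0$ and $k=5$. By the proof of Theorem 3, no non-zero state is possibly controllable on $[0,T]$ when $T\le1/5$.

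For $T\ge\pi/2$, take $\xi=-x_0\sin t$ on $[0,\pi/2]$ and $\xi=0$ afterwards. Then $x=x_0\cos t$ on $[0,\pi/2]$ and $x(T)=0$. Also,

$$
J=x_0^2\int_0^{\pi/2}\left(\sin^2t-\cos^2t\right)dt=0 .
$$

By Observation 1(i), every state is possibly controllable on such an interval.

## 9 Conclusions and Future Research

The characterization of differential possible controllability in [8] follows from the inequality (3), superposition, and standard facts about controllable subspaces. The same tools cover the system (1) under several averaged IQCs. We have not treated robust unobservability under several constraints. Nor have we described the states which are possibly controllable on long intervals when $H(s)\equiv0$, where the example shows that the answer can differ.
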